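# A SHORT PROOF OF THE OPTIMALITY GAP FOR ONLINE POISONING VIA DUPLICATION AND DELETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adversary who can delete and duplicate samples in a data stream can steer an online learner without altering any observation. Anonymous (2027) computes such an attack by Fitted Expected-Value Iteration (FEVI) and bounds its optimality gap, using an imported least-squares generalization bound, stage-by-stage conditioning, and two value-function recursions. We give a short, self-contained proof that uses none of these. Its statistical part is one application of Markov's inequality, comparing two fixed candidate functions, and one union bound. The resulting bound has a smaller constant in every term and allows the training data to be dependent across stages.

## 1 INTRODUCTION

Models trained on streaming data are exposed to anyone who controls the stream. Since each manipulation affects all later updates, the attacker faces a stochastic control problem (Zhang et al., 2020). Anonymous (2027) studies this problem for an attacker limited to deletion and duplication, a capability that Carreau et al. (2025) considered in the one-shot setting.

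The main theorem of Anonymous (2027), Theorem 2, states that the FEVI attacker is within $O(n^{-1/2})$ of optimal, up to a function-approximation error and a linearization error. Its statistical difficulty is delegated to a cited bound for misspecified least squares. A complete simplification must therefore also simplify that step.

Our starting point is a cancellation. Suppose two candidates lie at distances $\alpha>\beta$ from the regression function. The difference of their squared losses has mean $(\alpha-\beta)(\alpha+\beta)$ and root mean square $O(\alpha+\beta)$. An exponential moment with parameter proportional to $(\alpha-\beta)/(\alpha+\beta)$ removes the common factor. What remains is a tail bound in $\alpha-\beta$ alone, and this unsquared distance is the quantity that the optimality gap needs.

**Main Contributions**

- We prove the full version of the theorem, including its explicit constants, without citing any concentration inequality, regression bound, or lemma of the original paper.
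- We replace the regression analysis by a direct comparison of two functions. There is no Bernstein remainder to absorb, no quadratic inequality to solve, and no case split on the approximation error.
- The same argument improves all three terms of the bound and needs no independence between stages.

## 2 RELATED WORKS

Finite-sample guarantees for fitted value iteration were developed by Munos & Szepesvári (2008). Chen & Jiang (2019) give a streamlined analysis for finite classes using Bernstein's inequality. We borrow their way of handling data reuse, a union bound over both the fitted function and the function that generates the targets. Anonymous (2027) instead conditions on later stages, applies Lemma A.11 of Agarwal et al. (2026), and propagates errors following Jamieson (2026).

Our telescoping step is a finite-horizon form of Xie & Jiang (2020, Theorem 2), with a slack for inexact action selection. Duan et al. (2021, Lemma 3.2) give the finite-horizon bound for exactly greedy policies. The same identity underlies potential-based reward shaping (Ng et al., 1999).

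Oracle inequalities in unsquared form are also known. The closest to our regression step is Mitchell & van de Geer (2008, Lemma 4.1), which uses a weighted Bernstein inequality and treats small and large approximation errors separately. Li et al. (2026) state a related bound for squared-loss minimization. Analyzing estimators through pairwise tests is classical (Birgé, 2006), as is the exponential-moment method (Chernoff, 1952). We claim no new type of inequality. Our contribution is the direct derivation and its use in a complete proof.

The two estimates behind our linearization bound are those of Anonymous (2027, Theorem 1). We reprove them in condensed form.

## 3 METHODOLOGY

We work in the model of Anonymous (2027). Section 3.1 describes the decision process, Section 3.2 the victim, and Section 3.3 the attacker's algorithm. All maps are assumed measurable.

### 3.1 MDP Formulation

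Fix a horizon $T$, a batch size $m$, a repetition limit $L\ge1$, and a budget $B\ge0$. An action lists how many copies of each sample the victim receives:

$$\mathcal A=\Big\{a\in\{0,\dots,L\}^m:\ \sum_i a_i=m,\ \ \|a-\mathbf 1\|_1\le B\Big\}.$$

The victim's parameter $\theta_t$ lies in $\Theta\subseteq\mathbb R^d$, and $\theta_0$ has a fixed law. At stage $t=0,\dots,T-1$, a batch $Z_t\sim\mathcal P_{\mathcal Z}^{\otimes m}$ arrives independently of the past. A possibly randomized policy $\pi$ chooses $a_t\in\mathcal A$ from $(\theta_t,Z_t)$, and the parameter moves to $\theta_{t+1}=f_t(\theta_t,Z_t,a_t)\in\Theta$. Given a target $\theta^\dagger$ and a penalty $\lambda$, the costs are

$$g_t(\theta,z,a)=\tfrac12\|f_t(\theta,z,a)-\theta^\dagger\|_2^2+\tfrac{\lambda}{2m}\|a-\mathbf 1\|_1,\qquad J(\pi)=\mathbb E_\pi\sum_{t=0}^{T-1}g_t(\theta_t,Z_t,a_t).$$

Let $\pi^*$ minimize $J$. For $v:\Theta\to\mathbb R$, write

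$$Q_t^v(\theta,z,a)=g_t(\theta,z,a)+v(f_t(\theta,z,a)),\qquad(\mathcal T_tv)(\theta)=\mathbb E_Z\min_{a\in\mathcal A}Q_t^v(\theta,Z,a).$$

### 3.2 Victim's Learning Model

**Assumption 1.** *(Separable, bounded updates) For learning rates $\eta_t\ge0$ and a map $\phi$ with $\|\phi\|_2\le G$,*

$$f_t(\theta,z,a)=\theta+\frac{\eta_t}{m}\sum_{i=1}^m a_i\,\phi(\theta,z_i).$$

### 3.3 Fitted Expected-Value Iteration

For differentiable $v$, put $\psi(x)=\frac12\|x-\theta^\dagger\|_2^2+v(x)$, so that $Q_t^v=\psi(f_t)+\frac{\lambda}{2m}\|a-\mathbf 1\|_1$. Linearizing $\psi$ at $\theta$ gives the surrogate

$$\widetilde Q_t^v(\theta,z,a)=\psi(\theta)+\langle\nabla\psi(\theta),f_t(\theta,z,a)-\theta\rangle+\tfrac{\lambda}{2m}\|a-\mathbf 1\|_1.$$

Let $a_t^v(\theta,z)$ minimize it over $\mathcal A$, with a fixed rule for ties.

The training data for stage $t$ are $n$ i.i.d. tuples $(X_{t,i},Z_{t,i,1},\dots,Z_{t,i,M})$. Here $X_{t,i}\sim\nu_t$ is a parameter value, and each batch has law $\mathcal P_{\mathcal Z}^{\otimes m}$ and is independent of $X_{t,i}$. The targets generated by $v$ are

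$$Y_{t,i}^v=\frac1M\sum_{j=1}^M Q_t^v\big(X_{t,i},Z_{t,i,j},a_t^v(X_{t,i},Z_{t,i,j})\big).$$

For fixed $v$, their conditional mean given $X_{t,i}=\theta$ is

$$q_t^v(\theta)=\mathbb E_Z\,Q_t^v\big(\theta,Z,a_t^v(\theta,Z)\big).$$

Given function classes $\mathcal F_t$, FEVI sets $h_T=0$ and computes, for $t=T-1,\dots,0$,

$$h_t\in\arg\min_{h\in\mathcal F_t}\sum_{i=1}^n\big(h(X_{t,i})-Y_{t,i}^{h_{t+1}}\big)^2.$$

It returns the policy $\widehat\pi_t=a_t^{h_{t+1}}$. The original proof treats $M=1$ with independent stages. We allow any $M\ge1$ and any dependence between stages.

The remaining hypotheses are those of the original theorem. We write $\|\cdot\|_{\nu_t}$ for the $L^2(\nu_t)$ norm.

**Assumption 2.** *(Smoothness) On a convex set $\mathcal D\supseteq\Theta$, each fitted function $h_{t+1}$ is differentiable with a $\Lambda_{t+1}$-Lipschitz gradient.*

**Assumption 3.** *For every $t=0,\dots,T-1$:*

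1. *(Bounded cost) $0\le g_t\le C_{\max}$, where $C_{\max}>0$.*
2. *(Finite classes) $\mathcal F_t$ consists of at most $F_{\max}$ functions from $\Theta$ to $[0,U_t]$, where $U_t=(T-t)C_{\max}$. Also $\mathcal F_T=\{0\}$.*
3. *(Concentrability) Under every policy $\pi$, the law of $\theta_t$ has a density $w_t^\pi\le C_{\rm cov}$ with respect to $\nu_t$.*
4. *(Inherent Bellman error) For each $v\in\mathcal F_{t+1}$, some $u_t^v\in\mathcal F_t$ satisfies $\|u_t^v-\mathcal T_tv\|_{\nu_t}^2\le\mathcal E_{\rm app}$.*

## 4 THEORETICAL ANALYSIS

The attacker loses optimality by linearizing its objective and by fitting its value functions from finite data. We first bound the loss from linearization.

**Theorem 1.** *Under Assumptions 1 and 2, for all $t,\theta,z$ and all $a\in\mathcal A$,*

$$Q_t^{h_{t+1}}\big(\theta,z,\widehat\pi_t(\theta,z)\big)-Q_t^{h_{t+1}}(\theta,z,a)\le\kappa_t:=(1+\Lambda_{t+1})\eta_t^2G^2\min\Big\{1,\frac{2B}{m}\Big\}.$$

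*Proof.* Appendix A.1. □

For the loss from fitting, we only need to know how often least squares prefers the worse of two fixed functions.

**Lemma 1.** *Let $(X_i,Y_i)_{i\le n}$ be i.i.d. copies of $(X,Y)$, where $X\sim\nu$, $Y\in[0,U]$, and $q(X)=\mathbb E[Y\mid X]$. Let $h,u$ be fixed $[0,U]$-valued functions with $\alpha:=\|h-q\|_\nu>\beta:=\|u-q\|_\nu$. Then*

$$\mathbb P\Big(\sum_i(h(X_i)-Y_i)^2\le\sum_i(u(X_i)-Y_i)^2\Big)\le\exp\Big(-\frac{n(\alpha-\beta)^2}{16U^2}\Big).$$

*Proof.* Appendix A.2. □

**Theorem 2.** *Under Assumptions 1–3, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\begin{aligned}0\le J(\widehat\pi)-J(\pi^*)\le{}&C_{\max}T(T+1)\sqrt{\frac{8C_{\rm cov}\log(TF_{\max}^2/\delta)}{n}}\\&+T\sqrt{2C_{\rm cov}\mathcal E_{\rm app}}+\big(1+\sqrt{2C_{\rm cov}}\big)\sum_{t=0}^{T-1}\kappa_t.\end{aligned}\tag{1}$$

*Proof.* Appendix A.3. □

The full version of the theorem in Anonymous (2027, Appendix A.3) has the upper bound

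$$\begin{aligned}&C_{\max}T(T+1)\sqrt{\frac{20C_{\rm cov}\log(2TF_{\max}/\delta)}{n}}\\&\qquad+2T\sqrt{3C_{\rm cov}\mathcal E_{\rm app}}+\big(1+2\sqrt{3C_{\rm cov}}\big)\sum_{t=0}^{T-1}\kappa_t.\end{aligned}\tag{2}$$

Since $8\log(TF_{\max}^2/\delta)\le16\log(2TF_{\max}/\delta)$ and $\sqrt2<2\sqrt3$, bound (1) implies (2) term by term. The $O(\cdot)$ form in that paper's main text follows because $C_{\rm cov}\ge1$.

## 5 COMPARISON WITH EXISTING PROOFS

We compare against two baselines: the original proof, and the shortest route we know how to assemble from the works in Section 2.

| Step | Anonymous (2027) | Earlier tools combined | This paper |
|---|---|---|---|
| Regression | Imported generalization bound | Bernstein's inequality, then a quadratic inequality or a case split | Markov's inequality, with nothing left to solve |
| Data-dependent targets | Conditioning on later stages | Union bound over pairs | Union bound over pairs |
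| Error propagation | Two recursions with value functions and transition operators | Telescoping | Telescoping |
| Change of measure | Once per policy, factor $2\sqrt{C_{\rm cov}}$ | Once per policy, factor $2\sqrt{C_{\rm cov}}$ | Once for both, factor $\sqrt{2C_{\rm cov}}$ |

The gain over the second baseline lies in the first and last rows, which work together. With the usual factor $2\sqrt{C_{\rm cov}}$, our elementary estimates would give $32$ where (2) has $20$. Applying Cauchy–Schwarz to the difference of the two densities lowers this to $16$, so no sharper concentration inequality is needed.

## 6 CONCLUSION

The FEVI guarantee follows from a linearization estimate, a comparison of two functions, and a telescoping sum. Because stages may be dependent, the proof also covers training on $n$ independent episodes of a fixed behavior policy that satisfies the coverage condition. Like the original theorem, it assumes finite classes and i.i.d. data within each stage. It therefore does not cover neural networks trained on adaptively collected replay buffers.

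## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A APPENDIX

### A.1 Proof of Theorem 1

*Proof.* Take $v=h_{t+1}$, and put $K=1+\Lambda_{t+1}$, $R=\eta_tG$, $\widehat a=\widehat\pi_t(\theta,z)$, and $x_a=f_t(\theta,z,a)$. The weights $a_i/m$ are nonnegative and sum to one, so $\|x_a-\theta\|_2\le R$ for every $a\in\mathcal A$. Also $\|\widehat a-a\|_1\le2B$, so $\|x_{\widehat a}-x_a\|_2\le2BR/m$.

Let $r(x)=\psi(x)-\psi(\theta)-\langle\nabla\psi(\theta),x-\theta\rangle$. Then $Q_t^v-\widetilde Q_t^v=r(x_a)$ at each action $a$. Since $\widehat a$ minimizes $\widetilde Q_t^v$, it suffices to show that $r(x_{\widehat a})-r(x_a)\le\kappa_t$.

On $\mathcal D$ we have $\|\nabla r(x)\|_2=\|\nabla\psi(x)-\nabla\psi(\theta)\|_2\le K\|x-\theta\|_2$. Integrate this from $x_a$ to $x_{\widehat a}$ along two paths, both in $\mathcal D$ by convexity. The two segments through $\theta$ give at most $KR^2/2+KR^2/2$. The direct segment stays within distance $R$ of $\theta$ and gives at most $KR\cdot2BR/m$. The smaller of these bounds is $\kappa_t$. □

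### A.2 Proof of Lemma 1

*Proof.* Rescale so that $U=1$, and let

$$W=(u(X)-Y)^2-(h(X)-Y)^2=\big(u(X)-h(X)\big)\big(u(X)+h(X)-2Y\big).$$

The first expression gives $|W|\le1$, and the second gives $|W|\le2|u(X)-h(X)|$. Using the orthogonality of $Y-q(X)$ to functions of $X$, and then the triangle inequality,

$$\mathbb EW=\beta^2-\alpha^2,\qquad\mathbb EW^2\le4\|u-h\|_\nu^2\le4(\alpha+\beta)^2.$$

Choose $s=\dfrac{\alpha-\beta}{8(\alpha+\beta)}\in(0,\tfrac18]$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb Ee^{sW}\le1-s(\alpha-\beta)(\alpha+\beta)+4s^2(\alpha+\beta)^2=1-\frac{(\alpha-\beta)^2}{16}.$$

The event in the lemma is $\sum_iW_i\ge0$, where the $W_i$ are i.i.d. copies of $W$. By Markov's inequality, its probability is at most $(\mathbb Ee^{sW})^n\le e^{-n(\alpha-\beta)^2/16}$. □

### A.3 Proof of Theorem 2

*Proof.* The lower bound holds because $\pi^*$ is optimal. For the upper bound, put $\ell=\log(TF_{\max}^2/\delta)$ and $\varepsilon_t=4U_t\sqrt{\ell/n}$.

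**Step 1: the residuals are small.** Consider triples $(t,v,h)$ with $v\in\mathcal F_{t+1}$ differentiable and $h\in\mathcal F_t$. Call a triple *bad* if

$$\|h-q_t^v\|_{\nu_t}>\|u_t^v-q_t^v\|_{\nu_t}+\varepsilon_t.$$

This property does not depend on the data. For a fixed bad triple, the pairs $(X_{t,i},Y_{t,i}^v)$ are i.i.d., with targets in $[0,U_t]$ and regression function $q_t^v$. By Lemma 1, $h$ fits them at least as well as $u_t^v$ with probability at most $e^{-\ell}$. There are at most $TF_{\max}^2$ triples, so with probability at least $1-\delta$ this happens for no bad triple.

Fix any training data in this event, and write $q_t=q_t^{h_{t+1}}$. Since $h_t$ minimizes the empirical loss on the targets generated by $h_{t+1}$, the triple $(t,h_{t+1},h_t)$ is not bad. Averaging Theorem 1 over the batch, with $a$ the exact minimizer, gives $0\le q_t-\mathcal T_th_{t+1}\le\kappa_t$. Hence, for every $t$,

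$$\|h_t-q_t\|_{\nu_t}\le\|u_t^{h_{t+1}}-q_t\|_{\nu_t}+\varepsilon_t\le\sqrt{\mathcal E_{\rm app}}+\kappa_t+\varepsilon_t.\tag{3}$$

**Step 2: small residuals give a small gap.** Because $h_T=0$, every trajectory satisfies

$$\sum_{t=0}^{T-1}g_t(\theta_t,Z_t,a_t)=h_0(\theta_0)+\sum_{t=0}^{T-1}\Big[Q_t^{h_{t+1}}(\theta_t,Z_t,a_t)-h_t(\theta_t)\Big].$$

The batch $Z_t$ is independent of $\theta_t$. Given $\theta_t$, the $Q$-term therefore has mean exactly $q_t(\theta_t)$ under $\widehat\pi$. By Theorem 1, it has mean at least $q_t(\theta_t)-\kappa_t$ under $\pi^*$. Take expectations under both policies and subtract. The term $h_0(\theta_0)$ cancels, leaving

$$J(\widehat\pi)-J(\pi^*)\le\sum_{t=0}^{T-1}\Big[\int\big(w_t^{\widehat\pi}-w_t^{\pi^*}\big)(q_t-h_t)\,d\nu_t+\kappa_t\Big].\tag{4}$$

Any two probability densities $w,w'\le C_{\rm cov}$ satisfy

$$\int(w-w')^2\,d\nu_t\le\int(w^2+w'^2)\,d\nu_t\le2C_{\rm cov}.$$

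By Cauchy–Schwarz and (3), the integral in (4) is at most $\sqrt{2C_{\rm cov}}\,\big(\sqrt{\mathcal E_{\rm app}}+\kappa_t+\varepsilon_t\big)$. Summing over $t$, with $\sum_t\varepsilon_t=2C_{\max}T(T+1)\sqrt{\ell/n}$, gives (1). □

**Remark.** Like the original proof, we evaluate targets at the surrogate action. Algorithm 1 of Anonymous (2027) is printed with exact minima as targets, and the argument covers that version with $q_t^v=\mathcal T_tv$. Then (3) holds without $\kappa_t$. In Step 2, the conditional mean is at most $q_t+\kappa_t$ under $\widehat\pi$ and at least $q_t$ under $\pi^*$, so (4) and (1) still hold.
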